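# Efficient A/B Testing That Is Never Worse Than Difference-in-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the gain of one decision system over another in an A/B test with known propensities. Sakhi, Gilotte and Rohde found the importance-weighted estimator that minimizes a surrogate of the variance within a given family. Its true variance can exceed that of difference-in-means by a factor that grows with the horizon. Doubly robust estimators are asymptotically efficient, but they too can lose to difference-in-means in finite samples.

We construct an estimator that has neither weakness. At every sample size, in every non-Markov environment and under every convex loss, its risk is at most that of difference-in-means. Whenever the return varies across the trajectories that both systems can generate, its variance is also asymptotically the smallest among all unbiased estimators. We show that the two properties are incompatible for systems that never take the same action.

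## 1 Introduction

Recommendation, search and advertising systems are updated through A/B tests, and the gain of an update is usually estimated by the difference between two mean returns. This estimator is unbiased and needs no model. It is also wasteful when the two systems make similar decisions.

Sakhi, Gilotte and Rohde [1] use off-policy estimation to reduce this waste. They build unbiased estimators $\hat{\mathcal I}_f$ indexed by a transform $f$ of the importance weight. Their main result identifies the transform $f^\star$ that minimizes a sum of per-step second moments. This surrogate leaves out the means and the covariances within a trajectory. The result therefore does not say that $\hat{\mathcal I}_{f^\star}$ has the smallest variance, or that it improves on difference-in-means. We obtain both conclusions for a single estimator, the first asymptotically and the second exactly.

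**Contributions.** We introduce a *guarded* estimator with two properties.

- **It is never worse.** It is dominated by difference-in-means in convex order, for all policies, environments and sample sizes, however poor the value models it uses (Theorem 1). This covers the variance, the mean absolute error, all higher absolute moments and all exponential moments.
- **It is asymptotically optimal.** If the return is not constant where the policies overlap, its variance reaches the lower bound for all unbiased estimators (Theorem 4). In particular, it asymptotically matches or beats every $\hat{\mathcal I}_f$, even with $f$ tuned by an oracle. The guard adds at most $O(n^{-2})$ to the variance for $n$ users.

The constant in this remainder is very large. We therefore also give a lighter guard with small constants, which protects only the variance. Two impossibility results mark the limits of these guarantees.

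**Related Work.** The estimator $\hat{\mathcal I}_{f^\star}$ is a sequential form of the balance heuristic [2, 3]. Konishi, Ushiku and Saito [4] reach the same estimator for balanced one-step tests. Jeunen [5] compares variances in one-step tests and reports an improvement over difference-in-means. His estimator uses a baseline that depends on the unknown reward law, as do the variance-optimal weights of multiple importance sampling [6].

The closest optimality result is due to Kallus, Saito and Uehara [7]. They derive the efficiency bound for contextual bandits with several logging policies and attain it asymptotically by cross-fitting. Sequential doubly robust scores come from [8, 9], and the non-Markov bound for one logging policy from [10]. Our Proposition 3 is a routine adaptation of these bounds. In covariate adjustment, the "no-harm" guarantees of [11, 12] are asymptotic, and Mani et al. [13] show that a learned control variate can increase the variance in finite samples. To our knowledge, no efficient estimator was known to dominate difference-in-means at every sample size, even in variance and for one-step tests.

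We borrow several ideas. That sampler labels carry no information is classical [14, 15]. Spending a budget earned against a baseline comes from conservative bandits [16], and our stopping rule is a CUSUM rule [17]. The main proof combines Lindeberg's replacement method with a perturbed test function [18]. Its new step uses the noise in the labels to pay for a learned correction under all convex losses at once.

## 2 Setting

States and actions lie in standard Borel spaces. A user interacts with the system for $T$ steps, with shorter trajectories padded by zero rewards. At step $t$ the history is $h_t=(s_1,a_1,r_1,\dots,s_t)$, and the system draws $a_t\sim\pi(\cdot\mid s_t)$. An *environment* is a law for $s_1$ together with arbitrary kernels for $(r_t,s_{t+1})$ given $(h_t,a_t)$, where $r_t\in[0,1]$. This is the non-Markov model of [10]. It contains the environments of [1] with bounded horizon.

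A policy $\pi$ induces a trajectory law $\nu(\pi)$. The return is $R=\sum_t r_t$, and the value is $V(\pi)=\mathbb E_{\nu(\pi)}[R]$.

**A/B Testing.** The policies $\pi_A$ and $\pi_B$ have known densities with respect to a common measure. We observe $n_A$ and $n_B$ independent users under them, and set $n=n_A+n_B$ and $\beta=n_A/n$. The target is $\mathcal I=V(\pi_A)-V(\pi_B)$, and $\hat{\mathcal I}$ denotes difference-in-means. An estimator is *unbiased* if its mean is $\mathcal I$ in every environment.

Write $\mathbb E_A$, $\mathbb E_B$ and $\mathbb E_\beta$ for expectations under $\nu(\pi_A)$, $\nu(\pi_B)$ and $\beta\nu(\pi_A)+(1-\beta)\nu(\pi_B)$. With $\pi(\tau_t)=\prod_{l\le t}\pi(a_l\mid s_l)$, let
$$
\rho^A_t=\frac{\pi_A(\tau_t)}{\beta\pi_A(\tau_t)+(1-\beta)\pi_B(\tau_t)}\le\frac1\beta,\qquad \rho_0^A=1,
$$
where $0/0=0$. Quantities with superscript $B$ are always defined symmetrically. The environment cancels from likelihood ratios, so for bounded $F$,
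$$
\mathbb E_\beta[\rho_t^AF(h_{t+1})]=\mathbb E_A[F(h_{t+1})].\tag{1}
$$

For bounded random variables, $U\preceq U'$ means that $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$ for every convex $\varphi:\mathbb R\to\mathbb R$. This holds if and only if the means are equal and $\mathbb E(U-z)_+\le\mathbb E(U'-z)_+$ for all $z$ [19, Theorem 3.A.1].

## 3 Motivating Example

Let $x_t=\pi_A(\tau_t)/\pi_B(\tau_t)$. The estimator $\hat{\mathcal I}_f$ of [1] weights the rewards of group $B$ by $f(x_t)/n_B$ and those of group $A$ by $[1-(1+f(x_t))/x_t]/n_A$. By (1), it is unbiased when $f$ is bounded and $f(0)=-1$. The surrogate-optimal member is
$$
\hat{\mathcal I}_{f^\star}=\frac1n\sum_{\text{users}}\sum_{t=1}^T(\rho_t^A-\rho_t^B)\,r_t .
$$

**The surrogate can mislead.** Take $n_A=n_B$ and $T$ even. Let $\pi_A$ always play $0$, and let $\pi_B$ play $1$ with probability $1/T$ at each step. Rewards are independent Bernoulli$(\mu)$ variables, whatever the actions, with $0<\mu<1$. Then $n\operatorname{var}(\hat{\mathcal I})=4T\mu(1-\mu)$.

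For a user in group $B$, the weight $\rho^A_t-\rho^B_t$ follows a fixed nonnegative sequence until the first $1$ is played, and equals $-2$ from then on. With probability at least $1/4$, no $1$ is played. With probability at least $1-e^{-1/2}$, one is played in the first half. The sums of weights on these two events differ by at least $T$, so the sum has variance at least $T^2/11$. Conditioning on the actions gives
$$
\frac{\operatorname{var}(\hat{\mathcal I}_{f^\star})}{\operatorname{var}(\hat{\mathcal I})}\ge\frac{\mu T}{88(1-\mu)} .
$$
This is unbounded in $T$ at every reward rate. Subtracting the right value model would repair it, but that model must be learned, and a wrong one can also do harm.

## 4 Guarded Off-Policy A/B Testing

### 4.1 Construction of the estimator

Write $n_A=Kb_A$ and $n_B=Kb_B$. Split the users into $K$ blocks, each with $b_A$ users from group $A$ and $b_B$ from group $B$. For a balanced test, blocks are pairs. Appendix A.3 treats group sizes with no large common divisor.

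**Removing the labels.** Let $X_k$ be the difference-in-means of block $k$, so that $\hat{\mathcal I}=K^{-1}\sum_kX_k$. The *unlabeled block* $\mathcal G_k$ is its list of trajectories in random order. Given $\mathcal G_k$, a subset $S$ of size $b_A$ is group $A$ with probability proportional to
$$
\prod_{i\in S}\pi_A(\tau_T^i)\prod_{i\notin S}\pi_B(\tau_T^i).
$$
This law does not involve the environment, so we can compute
$$
\bar X_k=\mathbb E[X_k\mid\mathcal G_k],\qquad D_k=X_k-\bar X_k,\qquad \omega_k=\mathbb E[D_k^2\mid\mathcal G_k].
$$
We call $D_k$ the *label noise* and put $\omega=\mathbb E\omega_k$. Consider the condition
$$
R\text{ is not almost surely constant on }\{\pi_A(\tau_T)\pi_B(\tau_T)>0\}.\tag{O}
$$
It implies $\omega>0$. To see this, reveal all labels except those of one user from each group. Let $R,R'$ be their returns, and let $\vartheta$ be the conditional probability of their true labeling. Then
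$$
\omega\ge(1/b_A+1/b_B)^2\,\mathbb E[\vartheta(1-\vartheta)(R-R')^2]>0,\tag{2}
$$
since $0<\vartheta<1$ when both trajectories lie in the set in (O).

By Jensen's inequality, $K^{-1}\sum_k\bar X_k\preceq\hat{\mathcal I}$. This Rao–Blackwell estimator is our fallback. It is not efficient in general (Section 5).

**The doubly robust term.** *Epoch* $\ell\ge0$ consists of the blocks $k\le K$ with $2^\ell\le k<2^{\ell+1}$. Before each epoch, an arbitrary *learner* uses the earlier unlabeled blocks to choose functions $q_t^A,q_t^B$ of $(h_t,a_t)$ with values in $[0,T]$. Put $v_t^A(h_t)=\int q_t^A(h_t,a)\,\pi_A(da\mid s_t)$ and
$$
\psi^A=\sum_{t=1}^T\big[\rho^A_{t-1}v^A_t+\rho_t^A(r_t-q_t^A)\big].
$$
Let $Y_k$ be the average of $\psi^A-\psi^B$ over block $k$, and let $\hat{\mathcal I}_{\rm DR}=K^{-1}\sum_kY_k$. The variable $Y_k$ uses no labels. By (1), its mean given the earlier blocks is $\mathcal I$. The learner $q\equiv0$ gives $\hat{\mathcal I}_{\rm DR}=\hat{\mathcal I}_{f^\star}$.

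Both $|X_k|$ and $|Y_k|$ are at most $M=T(T+1)/(\beta(1-\beta))$. From here through Section 4.4 we measure rewards and values in units of $M$. Thus $|X_k|\le1$, $|Y_k|\le1$ and $\bar X_k^2+\omega_k\le1$.

**The guard.** At the start of epoch $\ell\ge1$, set
$$
m=2^\ell,\qquad \epsilon=\frac1{9m}\sum_{k\in\text{epoch }\ell-1}\omega_k .
$$
The epoch is *active* if $m\epsilon^5\ge10^{15}\ell^3$. Epoch $0$ is inactive. In an inactive epoch we use $Z_k=\bar X_k$ throughout.

In an active epoch, put $W=\ell/\epsilon$ and $\Lambda=4\sqrt{m\ell}$. Start from a budget $w=W$ and a cumulative correction $C=0$, and treat the blocks in order.

- If $w\ge2$ and $|C|\le\Lambda$, the step is *open*. Use $Z_k=Y_k$, add $Y_k-\bar X_k$ to $C$, and update
$$
w\leftarrow\min(W,\;w-g_k-\epsilon),\qquad g_k=Y_k^2-\bar X_k^2-\omega_k/3\in[-1,1].
$$
- Otherwise the step is *closed*. Use $Z_k=\bar X_k$ and set $w\leftarrow0$.

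The budget stays in $[0,W]$, and after one closed step the rest of the epoch is closed. The guarded estimator is
$$
\hat{\mathcal I}_{\rm G}=\frac1K\sum_{k=1}^KZ_k .
$$
It depends only on the unlabeled blocks. If $\pi_A=\pi_B$ and $q^A=q^B$, it is identically zero.

### 4.2 Properties of the estimator

**Theorem 1 (Domination under every convex loss).** *For all policies, group sizes, learners and environments, and every convex $\varphi$,*
$$
\mathbb E\,\varphi(\hat{\mathcal I}_{\rm G}-\mathcal I)\le\mathbb E\,\varphi(\hat{\mathcal I}-\mathcal I).
$$
*Moreover, $\hat{\mathcal I}_{\rm G}$ is unbiased and $\operatorname{var}(\hat{\mathcal I}_{\rm G})\le\operatorname{var}(\hat{\mathcal I})-\omega/(2K)$.*

Jensen's inequality is not enough here, because $Y_k$ is not a conditional expectation of $X_k$. A normal approximation is not enough either, because $\varphi$ may see only the far tail. Instead, each epoch consumes a reserve of label noise left by the previous one, and leaves a new reserve to the next. Let
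$$
N_\ell=\frac13\sum_{k\in\text{epoch }\ell}D_k,\qquad N_{-1}=0.
$$

**Lemma 2 (One epoch).** *Conditionally on the unlabeled blocks before epoch $\ell$,*
$$
\sum_{k\in\text{epoch }\ell}Z_k+N_\ell\;\preceq\;N_{\ell-1}+\sum_{k\in\text{epoch }\ell}X_k .
$$

*Proof.* Under the conditioning, the models and $\epsilon$ are fixed. The reserve $N=N_{\ell-1}$ is independent of the epoch and is a sum of independent centered variables bounded by $1$. Number the blocks of the epoch $1,\dots,m'$, where $m'\le 2^\ell$.

We use the following *contraction* fact. Given the unlabeled blocks, the $D_k$ are independent and centered. For convex $\varphi$, the map $c\mapsto\mathbb E[\varphi(y+cD_k)\mid\mathcal G_k]$ is convex and minimal at $0$, hence nondecreasing for $c\ge0$. Shrinking the coefficient of a $D_k$ therefore lowers a sum in convex order. With Jensen's inequality for $N$, this settles inactive epochs.

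Now let the epoch be active. Both sides have mean $m'\mathcal I$, so we fix $z$ and compare them for the loss $(\cdot-z)_+$. Put
$$
E_0=\mathbb E\Big(\sum_k\bar X_k-z\Big)_+,\qquad G=\mathbb E\Big(N+\sum_kX_k-z\Big)_+-E_0\ge0.
$$
We must show that the left side has expected loss at most $E_0+G$. We will bound each error by a fraction of $G$, however small $G$ is.

*Step 1: constants.* Let $\sigma^2=\operatorname{var}(N)=\epsilon m$, and set
$$
j=\lceil3600\ell/\epsilon\rceil,\qquad p=7j,\qquad L=\sigma/28,\qquad\lambda=16p/L.
$$
Since $\epsilon\le1$, activity gives $\ell\ge49$ and $\sigma\ge10^{7.5}\ell^{3/2}\epsilon^{-2}$. Also $p\le25207\,\ell/\epsilon$. Hence $\lambda=448p/\sigma\le0.36\,\epsilon/\sqrt\ell$. It follows that $\lambda\le1/2$ and
$$
3\lambda+W\lambda^2\le\frac\epsilon2,\qquad W\le p\le L,\qquad\sigma^2\ge2j,\qquad \Lambda+L+4\le5\sqrt{m\ell}\le\frac{\sigma\sqrt j}{12}.\tag{3}
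$$

*Step 2: what the reserve is worth.* Let $\gamma(x)=\mathbb E(x+N)_+-x_+\ge0$. It equals $\mathbb E(N-|x|)_+$ for $x\le0$ and $\mathbb E(-N-|x|)_+$ for $x\ge0$. Lemma A1, applied to $\pm N$, and (3) give
$$
\gamma(x)\ge\frac\sigma4-L=6L\ \text{ if }|x|\le L,\qquad\gamma(x)\ge64^{-j}\ \text{ if }|x|\le\Lambda+L+3.\tag{4}
$$
Define
$$
P_k=Z_k+\tfrac13D_k,\qquad\bar P_k=\bar X_k+\tfrac23D_k,\qquad H_k=\sum_{i<k}\big(\bar X_i+\tfrac13D_i\big)+\sum_{i\ge k}\bar P_i-z.
$$
Then $|P_k|\le5/3$ and $|\bar P_k|\le1$. By contraction, $\mathbb E(H_k+N)_+\le E_0+G$ and $\mathbb E(H_k)_+\ge E_0$. Therefore
$$
\mathbb E\gamma(H_k)\le G\quad\text{for every }k.\tag{5}
$$

*Step 3: a potential.* Let $\kappa$ be the probability density proportional to $(1-x^2/L^2)_+^p$. By Lemma A2, $\kappa\le1$ and
$$
\sup_{|y|\le2}|\kappa^{(i)}(x+y)|\le\lambda^i\tilde\kappa(x)\quad(i=1,2),\qquad\tilde\kappa(x)=\kappa(x)+2^{-p}\mathbf 1\{|x|\le L+2\}.\tag{6}
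$$
Let $\chi(x)=\int(x-y)_+\kappa(y)\,dy$. Then $\chi''=\kappa$ and $0\le\chi(x)-x_+\le\frac L2\mathbf 1\{|x|\le L\}$. Define
$$
\Phi(x,w)=\chi(x)+\frac w2\kappa(x).
$$
For $0\le w\le W$, (3) and (4) give
$$
x_+\le\Phi(x,w)\le x_++L\,\mathbf 1\{|x|\le L\}\le x_++\gamma(x)/6.\tag{7}
$$
Let $w_k$ and $C_k$ be the budget and the correction after step $k$, and put
$$
u_k=\mathbb E\,\Phi\Big(\sum_{i\le k}P_i+\sum_{i>k}\bar P_i-z,\;w_k\Big).
$$
By (7), the expected loss we want to bound is at most $u_{m'}$. Since $\bar P_i=\frac13\bar X_i+\frac23X_i$, convexity and Jensen's inequality for $N$ give $\mathbb E(H_1)_+\le E_0+\frac23G$. With (5) and (7),
$$
u_0\le E_0+\tfrac56G.\tag{8}
$$

*Step 4: replacing one block.* Condition on all blocks except block $k$. This fixes $w=w_{k-1}$, whether the step is open, and
$$
x=\sum_{i<k}P_i+\sum_{i>k}\bar P_i-z.
$$
Write $\mathbb E_k$ for the remaining expectation. Then $u_k-u_{k-1}=\mathbb E\Delta$, where
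$$
\Delta=\mathbb E_k[\Phi(x+P_k,w_k)-\Phi(x+\bar P_k,w)].
$$

If the step is closed, then $w_k=0$ and $P_k=\bar X_k+D_k/3$. Contraction for the convex function $\chi$, together with $w\kappa\ge0$, gives $\Delta\le0$.

If the step is open, then $\mathbb E_kP_k=\mathbb E_k\bar P_k$. Since $D_k$ is orthogonal to $Y_k$ and $\bar X_k$,
$$
\mathbb E_k[P_k^2-\bar P_k^2]=\mathbb E_k\big[Y_k^2-\bar X_k^2+(\tfrac19-\tfrac49)\omega_k\big]=\mathbb E_kg_k .
$$
Taylor's formula at $x$ and (6) give
$$
\begin{aligned}
\mathbb E_k[\chi(x+P_k)-\chi(x+\bar P_k)]&\le\tfrac12\kappa(x)\,\mathbb E_kg_k+\lambda\tilde\kappa(x),\\
\tfrac w2\,\mathbb E_k[\kappa(x+P_k)-\kappa(x+\bar P_k)]&\le W\lambda^2\tilde\kappa(x),\\
-\tfrac12\mathbb E_k[(g_k+\epsilon)\kappa(x+P_k)]&\le-\tfrac12\kappa(x)(\mathbb E_kg_k+\epsilon)+2\lambda\tilde\kappa(x).
\end{aligned}
$$
The remainders use $\frac16((\frac53)^3+1)\le1$, $\frac14((\frac53)^2+1)\le1$ and $|g_k+\epsilon|\le2$, respectively. Because $w_k\le w-g_k-\epsilon$, the quantity $\Delta$ is at most the sum of the three left sides. The unknown term $\mathbb E_kg_k$ cancels, and (3) leaves
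$$
\Delta\le\frac\epsilon2\big(\tilde\kappa(x)-\kappa(x)\big)\le2^{-p}\,\mathbf 1\{|x|\le L+2\}.
$$

*Step 5: summing.* We have $H_k=x-C_{k-1}+\bar P_k$. On an open step $|C_{k-1}|\le\Lambda$, so $|x|\le L+2$ implies $|H_k|\le\Lambda+L+3$. By (4) and (5),
$$
u_k-u_{k-1}\le2^{-p}\,64^{j}\,\mathbb E\gamma(H_k)\le2^{-j}G .
$$
There are at most $2^\ell$ steps, and $2^{\ell-j}\le1/6$. With (8), this gives $u_{m'}\le E_0+G$. ∎

*Proof of Theorem 1.* Let
$$
U_\ell=\sum_{\text{epochs}<\ell}Z_k+N_{\ell-1}+\sum_{\text{epochs}\ge\ell}X_k.
$$
Condition on the unlabeled blocks before epoch $\ell$ and on all blocks after it. Lemma 2 then gives $U_{\ell+1}\preceq U_\ell$. The chain starts at $U_0=K\hat{\mathcal I}$. It ends at $K\hat{\mathcal I}_{\rm G}$ plus a reserve that is centered given all unlabeled blocks. Jensen's inequality removes this reserve, so $\hat{\mathcal I}_{\rm G}\preceq\hat{\mathcal I}$.

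Each $Z_k$ has mean $\mathcal I$ given the earlier blocks. Hence the estimator is unbiased, and
$$
K^2\operatorname{var}(\hat{\mathcal I}_{\rm G})=\sum_k(\mathbb EZ_k^2-\mathcal I^2).\tag{9}
$$
On an open step, $Z_k^2-\bar X_k^2=g_k+\omega_k/3$. Since the budget stays nonnegative, the $g_k$ of the open steps of an epoch sum to at most $W\le\epsilon m$. Therefore
$$
\sum_k(Z_k^2-\bar X_k^2)\le\big(\tfrac19+\tfrac13\big)\sum_k\omega_k.
$$
The variance bound follows from $K\operatorname{var}(\hat{\mathcal I})=\operatorname{var}(\bar X_1)+\omega$. ∎

### 4.3 Variance-Optimal Improvement Estimator

Let $Q_t^A(h_t,a_t)$ and $V_t^A(h_t)$ be the expected values of $r_t+\dots+r_T$ when $\pi_A$ is followed from the given history, with $V^A_{T+1}=0$. Define
$$
\delta_0^A=V_1^A-V(\pi_A),\qquad\delta_t^A=r_t+V_{t+1}^A-Q_t^A,\qquad\zeta_t=\rho_t^A\delta_t^A-\rho_t^B\delta_t^B,
$$
$$
\sigma_\star^2=\sum_{t=0}^T\mathbb E_\beta[\zeta_t^2],\qquad\hat{\mathcal I}_\star=\mathcal I+\frac1n\sum_{\text{users}}\sum_{t=0}^T\zeta_t .
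$$
The variable $\hat{\mathcal I}_\star$ is $\hat{\mathcal I}_{\rm DR}$ computed with the unknown models $q=Q$.

**Proposition 3 (Lower bound).** *In every environment, every unbiased estimator $\tilde{\mathcal I}$ satisfies*
$$
\operatorname{var}(\tilde{\mathcal I})=\sigma_\star^2/n+\mathbb E(\tilde{\mathcal I}-\hat{\mathcal I}_\star)^2 .
$$

*Proof.* We may assume the variance is finite, as otherwise both sides are infinite. Each $\zeta_t$ is bounded and centered under the $t$-th kernel of the environment, where kernel $0$ is the law of $s_1$. So the $\zeta_t$ are martingale differences in both groups, and $\operatorname{var}(\hat{\mathcal I}_\star)=\sigma_\star^2/n$.

For small $|\theta|$, multiplying the $t$-th kernel by $1+\theta\zeta_t$ for each $t$ gives another environment. Unbiasedness in these environments is an identity between polynomials in $\theta$. Comparing linear coefficients and using (1),
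$$
n\operatorname{cov}(\tilde{\mathcal I},\hat{\mathcal I}_\star)=\sum_t\big(\mathbb E_A[R\zeta_t]-\mathbb E_B[R\zeta_t]\big)=\sum_t\big(\mathbb E_A[\delta_t^A\zeta_t]-\mathbb E_B[\delta^B_t\zeta_t]\big)=\sigma_\star^2 .
$$
Expanding $\mathbb E(\tilde{\mathcal I}-\hat{\mathcal I}_\star)^2$ gives the claim. ∎

**Theorem 4 (Optimality).** *There is a numerical constant $c_0$ such that, for every learner, every $K$ and every environment satisfying* (O),
$$
\operatorname{var}(\hat{\mathcal I}_{\rm G})\le\operatorname{var}(\hat{\mathcal I}_{\rm DR})+\frac{c_0}{\omega^6K^2}.\tag{10}
$$
*With the learner of Appendix A.2, as $K\to\infty$ with $b_A,b_B$ fixed,*
$$
n\operatorname{var}(\hat{\mathcal I}_{\rm G})\to\sigma_\star^2,\qquad\sqrt n\,(\hat{\mathcal I}_{\rm G}-\mathcal I)\Rightarrow\mathcal N(0,\sigma_\star^2).
$$
*If the two policies have the same support in every state, these limits hold in every environment.*

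*Proof.* Fix an epoch and condition on the earlier ones. Within the epoch, the triples $(\bar X_k,\omega_k,Y_k)$ are then i.i.d. By (9), a block that uses $\bar X_k$ in place of $Y_k$ costs $\mathbb E\bar X_k^2-\mathbb EY_k^2\le1$. If this number is negative, the epoch costs nothing. So assume $\mathbb EY_k^2\le\mathbb E\bar X_k^2$.

Suppose also that the epoch is active and $\epsilon\le\omega/12$. A step can close for only two reasons.

1. Some partial sum of the $Y_k-\bar X_k$ exceeds $\Lambda$ in absolute value. By Hoeffding's maximal inequality, this has probability at most $2e^{-\Lambda^2/(8m)}=2e^{-2\ell}$.
2. The sum of $g_k+\epsilon$ over some interval exceeds $W-2$. Here $\mathbb E(g_k+\epsilon)\le-\omega/4$, so Hoeffding's lemma gives $\mathbb Ee^{\omega(g_k+\epsilon)/2}\le1$. By Markov's inequality and a union bound, the probability is at most $m^2e^{-\omega(W-2)/2}\le m^2e^{1-6\ell}\le e^{-2\ell}$.

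Now remove the conditioning. For $\ell\ge1$, the variable $\epsilon$ has mean $\omega/18$. By Hoeffding's inequality, it lies in $[\omega/36,\omega/12]$ except with probability $2e^{-m\omega^2/4}$. Hence $K^2[\operatorname{var}(\hat{\mathcal I}_{\rm G})-\operatorname{var}(\hat{\mathcal I}_{\rm DR})]$ is at most
$$
1+\sum_{\ell\ge1}2^\ell\Big(\mathbf 1\{2^\ell(\omega/36)^5<10^{15}\ell^3\}+2e^{-2^\ell\omega^2/4}+3e^{-2\ell}\Big).
$$
Since $\ell^3=O(2^{\ell/6})$, the indicator forces $2^\ell=O(\omega^{-6})$. The other two series are $O(\omega^{-2})$ and $O(1)$. This proves (10).

Appendix A.2 shows that $n\operatorname{var}(\hat{\mathcal I}_{\rm DR})\to\sigma_\star^2$. With (10) and Proposition 3, we get the variance limit and $n\,\mathbb E(\hat{\mathcal I}_{\rm G}-\hat{\mathcal I}_\star)^2\to0$. The central limit theorem for $\hat{\mathcal I}_\star$ gives the normal limit.

Finally, if the supports agree and (O) fails, the return is constant. Then $\operatorname{var}(\hat{\mathcal I})=0$, so $\operatorname{var}(\hat{\mathcal I}_{\rm G})=0$ by Theorem 1 and $\sigma_\star=0$ by Proposition 3. ∎

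Proposition 3 applies to every unbiased $\hat{\mathcal I}_f$. Under (O), we therefore have
$$
\operatorname{var}(\hat{\mathcal I}_{\rm G})\le\inf_f\operatorname{var}(\hat{\mathcal I}_f)+o(1/n).
$$
With no learning at all ($q\equiv0$), the guard makes $\hat{\mathcal I}_{f^\star}$ itself safe under every convex loss, at a variance cost of $O(n^{-2})$.

### 4.4 In Practice: Guarding Only the Variance

We have not optimized the activation threshold, and at realistic sample sizes $\hat{\mathcal I}_{\rm G}$ equals its Rao–Blackwell fallback. If only the variance matters, a much lighter rule suffices. Start from $e_0=0$. Use $Z_k=Y_k$ if $e_{k-1}\ge1$ and $Z_k=\bar X_k$ otherwise, and update
$$
e_k=e_{k-1}+\bar X_k^2+\omega_k-Z_k^2 .
$$
Call the resulting average $\hat{\mathcal I}_{\rm V}$, and let $\mu_2=\mathbb EX_1^2$.

**Proposition 5 (Variance guard).** *The estimator $\hat{\mathcal I}_{\rm V}$ is unbiased and always satisfies $\operatorname{var}(\hat{\mathcal I}_{\rm V})\le\operatorname{var}(\hat{\mathcal I})$. Under* (O),
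$$
\operatorname{var}(\hat{\mathcal I}_{\rm V})\le\operatorname{var}(\hat{\mathcal I}_{\rm DR})+11\Big(\frac{\mu_2}{\omega}\Big)^2\frac{\log_2(2K)}{K^2}.
$$

*Proof.* Unbiasedness and (9) hold as before. By construction $e_k\ge0$, so $\sum_k\mathbb EZ_k^2\le K\mu_2$. This is the first inequality.

For the second, only epochs with $\mathbb EY_k^2\le\mathbb E\bar X_k^2$ matter. In such an epoch, the increments of $e_k$ lie in $[-1,1]$, with conditional mean at least $\omega$ and conditional second moment at most $2\mu_2$. Take $\theta=\omega/(4\mu_2)\le1/4$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, each step multiplies $\mathbb E\exp(-\theta e_k)$ by at most $1-\omega^2/(8\mu_2)$. The expected number of steps with $e_{k-1}<1$ is therefore at most $8\exp(1/4)\mu_2/\omega^2\le11\mu_2/\omega^2$. Each costs at most $\mu_2$, and there are at most $\log_2(2K)$ epochs. ∎

### 4.5 Cases where no further improvement is possible

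**Perfectly distinct policies.** Condition (O) cannot simply be dropped from Theorem 4.

**Proposition 6.** *Suppose $\pi_A(a\mid s)\pi_B(a\mid s)=0$ for all $a$ and $s$. If an unbiased estimator has variance at most $\operatorname{var}(\hat{\mathcal I})$ in every environment, then it equals $\hat{\mathcal I}$ almost surely in every environment.*

*Proof.* Given an environment, form a second one in which each drawn reward $r_t$ is replaced by $1-r_t$ with probability $1/2$. There every reward has conditional mean $1/2$, so $\hat{\mathcal I}_\star=\hat{\mathcal I}$. By Proposition 3, the estimator equals $\hat{\mathcal I}$ almost surely in the second environment. The data law of the first is absolutely continuous with respect to that of the second. ∎

Yet $\hat{\mathcal I}$ need not be efficient here. If all rewards equal the same nonconstant function of $s_1$, then $\sigma_\star=0<\operatorname{var}(\hat{\mathcal I})$.

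**Two baselines at once.** The remainder in the comparison with $\hat{\mathcal I}_{f^\star}$ cannot be removed either. Consider the bandit with one state and
$$
T=1,\quad n_A=n_B,\quad a\in\{-1,1\},\quad\pi_A(a)=\frac{1+da}2,\quad\pi_B(a)=\frac{1-da}2,\quad0<d<1.\tag{11}
$$

**Proposition 7.** *In* (11), *no unbiased estimator has variance at most $\min\{\operatorname{var}(\hat{\mathcal I}),\operatorname{var}(\hat{\mathcal I}_{f^\star})\}$ in every environment.*

*Proof.* We adapt the admissibility argument of Godambe and Joshi [20]. Suppose $\hat{\mathcal I}_{f^\star}+U$ is such an estimator. With Bernoulli$(\mu)$ rewards, $\hat{\mathcal I}_{f^\star}=\hat{\mathcal I}_\star+\mu H$, where $H=\frac{2d}n\sum_ia_i\in[-2,2]$. Proposition 3 gives $\mathbb E(U+\mu H)^2\le\mu^2\mathbb EH^2$, and so $\mathbb EU^2\le4\mu\,\mathbb E|U|$.

There are finitely many samples with binary rewards, and each has positive probability for $0<\mu<1$. Choosing $4\mu$ below every nonzero value of $|U|$ shows that $U=0$ on all of them. At $\mu=1$ the estimator therefore equals $H$ and has positive variance, while $\hat{\mathcal I}=0$. ∎

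## 5 Exact Comparison

We compare the estimators in closed form on (11), with Bernoulli$(\mu)$ rewards for both actions. The table gives the variance reduction $\operatorname{var}(\hat{\mathcal I})/\operatorname{var}(\cdot)$, evaluated at $d=0.2$. Larger is better. Appendix B derives the formulas.

| Estimator | Variance reduction | $\mu=0.01$ | $\mu=0.5$ | $\mu=0.99$ |
|---|---|---|---|---|
| $\hat{\mathcal I}_{f^\star}$ | $\frac{1-\mu}{d^2(1-\mu d^2)}$ | 24.76 | 12.76 | 0.26 |
| Best $\hat{\mathcal I}_f$, with $\mu$ known | $\frac{1-\mu+\mu d^2}{d^2}$ | 24.76 | 13.00 | 1.24 |
| Fallback on pairs | $\frac{1+d^2}{2d^2}$ | 13.00 | 13.00 | 13.00 |
| $\hat{\mathcal I}_{\rm G}$ and $\hat{\mathcal I}_{\rm V}$, as $n\to\infty$ | $\frac1{d^2}$ | 25.00 | 25.00 | 25.00 |

For sparse one-step rewards, $f^\star$ is nearly optimal. Elsewhere, even the best $f$ loses a factor $1/(1-\mu+\mu d^2)$ against our limit. This factor is unbounded as $\mu\to1$ and $d\to0$.

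## 6 Conclusion

When the tested policies overlap, difference-in-means contains noise that comes only from the group labels. This noise can pay for learning an efficient correction, with no increase in any convex risk at any sample size. Our results require known propensities and a bounded horizon. It remains open to obtain the convex-order guarantee with a practical activation threshold, and to treat estimated propensities.

## References

[1] O. Sakhi, A. Gilotte, D. Rohde. Exploiting similarities in A/B testing with off-policy estimation. KDD, 2026. arXiv:2506.10677.

[2] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH, 1995.

[3] A. Agarwal, S. Basu, T. Schnabel, T. Joachims. Effective evaluation using logged bandit feedback from multiple loggers. KDD, 2017.

[4] K. Konishi, M. Ushiku, Y. Saito. A more accurate algorithm comparison through A/B testing using offline evaluation methods. KDD, 2026. arXiv:2607.01958.

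[5] O. Jeunen. Accelerating A/B-tests with counterfactual estimation: Reducing variance through policy overlap. arXiv:2607.14604, 2026.

[6] I. Kondapaneni, P. Vévoda, P. Grittmann, T. Skřivan, P. Slusallek, J. Křivánek. Optimal multiple importance sampling. ACM Trans. Graphics, 2019.

[7] N. Kallus, Y. Saito, M. Uehara. Optimal off-policy evaluation from multiple logging policies. ICML, 2021.

[8] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.

[9] P. Thomas, E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. ICML, 2016.

[10] N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.

[11] W. Lin. Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. Ann. Appl. Stat., 2013.

[12] P. Cohen, C. Fogarty. No-harm calibration for generalized Oaxaca–Blinder estimators. Biometrika, 2024.

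[13] P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.

[14] Y. Vardi. Empirical distributions in selection bias models. Ann. Statist., 1985.

[15] A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae, Z. Tan. A theory of statistical models for Monte Carlo integration. JRSS B, 2003.

[16] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.

[17] E. S. Page. Continuous inspection schemes. Biometrika, 1954.

[18] H. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[19] M. Shaked, J. G. Shanthikumar. *Stochastic Orders.* Springer, 2007.

[20] V. P. Godambe, V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. Ann. Math. Statist., 1965.

## A Additional Proofs

### A.1 Two elementary lemmas

**Lemma A1.** *Let $N$ be a sum of independent centered variables bounded by $1$, with variance $\sigma^2\ge2j$ for an integer $j\ge1$. Then $\mathbb EN_+\ge\sigma/4$ and $\mathbb P(N\ge\sigma\sqrt j/12)\ge64^{-j}$.*

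*Proof.* Let $S$ be any such sum with variance $s^2\ge1$. Then $\mathbb ES^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|S|\ge s^3/(\mathbb ES^4)^{1/2}\ge s/2$, so $\mathbb ES_+\ge s/4$. By Cauchy–Schwarz, $\mathbb ES_+\le s/8+s\,\mathbb P(S\ge s/8)^{1/2}$. Hence $\mathbb P(S\ge s/8)\ge1/64$.

Split the terms of $N$ greedily into $j-1$ groups with variances in $[\sigma^2/(2j),\sigma^2/j]$, and a last group holding the rest. This is possible because each term has variance at most $1\le\sigma^2/(2j)$. The last group has variance at least $\sigma^2/j$. With probability at least $64^{-j}$, every group sum is at least $\sigma/(8\sqrt{2j})$. On that event, $N\ge\sigma\sqrt j/12$. ∎

**Lemma A2.** *Let $p\ge3$ and $\lambda=16p/L\le1/2$. The probability density $\kappa=cu^p$, where $u(x)=(1-x^2/L^2)_+$, is twice continuously differentiable, is at most $1$, and satisfies* (6).

*Proof.* Smoothness follows from $p\ge3$. Since $\int u^p\ge\int(1-|x|/L)_+^p\,dx=2L/(p+1)$, we have $c\le1$. Differentiating gives, for $i=1,2$,
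$$
|\kappa^{(i)}|\le c(2p/L)^iu^{p-i}=c(\lambda/8)^iu^{p-i}.
$$
Also $u(x+y)\le u(x)+4/L$ for $|y|\le2$.

If $u(x)\ge1/4$, then
$$
u(x+y)^{p-i}\le(1+16/L)^p\,u(x)^{p-i}\le2\cdot4^i\,u(x)^p,
$$
so $|\kappa^{(i)}(x+y)|\le\lambda^i\kappa(x)$.

If $u(x)<1/4$, then $u(x+y)\le1/2$, so $|\kappa^{(i)}(x+y)|\le\lambda^i2^{-p}$. The derivative vanishes when $|x|>L+2$. ∎

### A.2 A learner that is consistent in every environment

We return to the original units. For the models used on block $k$, let
$$
\mathcal E_k=\frac2\beta\sum_t\mathbb E_A(q_t^A-Q_t^A)^2+\frac2{1-\beta}\sum_t\mathbb E_B(q_t^B-Q_t^B)^2 .
$$
Replacing $Q^A$ by $q^A$ changes $\psi^A$ by
$$
\sum_t\big[\rho_{t-1}^A(v^A_t-V^A_t)-\rho_t^A(q^A_t-Q^A_t)\big].
$$
By (1), under the mixture, the first part of each term is the conditional mean of the second given $h_t$. The terms are thus martingale differences, with second moments at most $\mathbb E_A(q_t^A-Q_t^A)^2/\beta$. The change in $\psi^A-\psi^B$ therefore has second moment at most $\mathcal E_k$ under the mixture. Its block average is centered given the past, and users are independent. By Proposition 3,
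$$
n\operatorname{var}(\hat{\mathcal I}_{\rm DR})=\sigma_\star^2+n\,\mathbb E(\hat{\mathcal I}_{\rm DR}-\hat{\mathcal I}_\star)^2\le\sigma_\star^2+\frac1K\sum_k\mathbb E\,\mathcal E_k .
$$
It remains to find a learner with $\mathbb E\,\mathcal E_k\to0$.

For each $t$, fix nested finite partitions of the space of $(h_t,a_t)$ that generate its Borel sets, with at most $\ell+1$ cells in the $\ell$-th partition. In epoch $\ell$, let $q_t^A$ on a cell be the $\rho_T^A$-weighted average of $r_t+\dots+r_T$ over the earlier users in that cell. Set it to zero if the total weight is zero.

Fix $\ell\ge1$ and a cell. Let $\hat y$ and $\hat y'$ be the averages, over all earlier users, of $\rho_T^A\mathbf 1_{\rm cell}$ and $\rho_T^A\mathbf 1_{\rm cell}(r_t+\dots+r_T)$. By (1), their means are $y=\mathbb E_A\mathbf 1_{\rm cell}$ and $y'=\mathbb E_A[\mathbf 1_{\rm cell}Q_t^A]$. Their standard deviations are $O(2^{-\ell/2})$. Since $\hat y\,q_t^A=\hat y'$,
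$$
|y\,q_t^A-y'|\le|\hat y'-y'|+T|\hat y-y|.
$$
Summing over cells, the expected $L^1(\nu(\pi_A))$ distance from $q_t^A$ to the cell averages of $Q_t^A$ is $O(\ell2^{-\ell/2})$. These averages converge to $Q_t^A$ by the martingale convergence theorem. All functions are bounded, and the same argument applies to $B$, so $\mathbb E\,\mathcal E_k\to0$. The convergence is uniform over block compositions with $\beta$ bounded away from $0$ and $1$.

### A.3 Arbitrary group sizes

For any $K\le\min(n_A,n_B)$, take $b_A=\lfloor n_A/K\rfloor$ and $b_B=\lfloor n_B/K\rfloor$. Put $b=b_A+b_B$, $c_A=Kb_A/n_A$ and $c_B=Kb_B/n_B$.

Redefine $X_k$ as $c_A$ times the block's mean return in group $A$, minus $c_B$ times its mean return in group $B$. Redefine $Y_k$ as the block average of $c_A\psi^A-c_B\psi^B$, computed with $\beta'=b_A/b$. Then $\hat{\mathcal I}$ equals $K^{-1}\sum_kX_k$ plus an independent term from the leftover users. Add this same term to the guarded average.

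The proofs of Theorem 1 and of (10) use only that blocks are i.i.d., that $X_k$ and $Y_k$ are bounded with equal conditional means, and that $Y_k$ uses no labels. Adding a common independent term preserves convex order. Both results therefore still hold.

Now let $n_A/n\to\beta_0\in(0,1)$ and $K=\lfloor n/\log n\rfloor$. Then $c_A$, $c_B$ and $Kb/n$ tend to $1$, and $\beta'\to\beta_0$. The leftover term has variance $O(K/n^2)=o(1/n)$. Under (O), the argument for (2) bounds $\omega$ below by a constant times $(\log n)^{-2}$, so the remainder in (10) is also $o(1/n)$. As in Appendix A.2,
$$
b\operatorname{var}(Y_k\mid\text{past})\le\big(\sigma_\star(\beta')+\mathcal E_k^{1/2}+o(1)\big)^2,
$$
uniformly in $k$. Finally, $\sigma_\star$ is continuous in $\beta\in(0,1)$ by dominated convergence. With Proposition 3, this gives $n\operatorname{var}(\hat{\mathcal I}_{\rm G})\to\sigma_\star^2(\beta_0)$.

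## B Details of the Exact Comparison

In (11), $\rho_1^A-\rho_1^B=2da$. Direct computation gives
$$
n\operatorname{var}(\hat{\mathcal I})=4\mu(1-\mu),\qquad n\operatorname{var}(\hat{\mathcal I}_{f^\star})=4d^2\mu(1-\mu d^2),\qquad\sigma_\star^2=4d^2\mu(1-\mu).
$$

For a pair, $\bar X_k=0$ if the two actions agree. They differ with probability $(1+d^2)/2$. In that case $\bar X_k=\frac{2d}{1+d^2}(r_+-r_-)$, where $r_\pm$ is the reward of action $\pm1$. This gives the third row of the table.

The estimators $\hat{\mathcal I}_f$ weight rewards by $g(a)/n_A$ in group $A$ and $g'(a)/n_B$ in group $B$, subject to $\pi_Ag+\pi_Bg'=\pi_A-\pi_B$. By convexity and symmetry, some variance minimizer has $g'(a)=-g(-a)$. Write $g(a)=\alpha_0+\alpha_1(a-d)$. The constraint becomes $\alpha_0d+\alpha_1(1-d^2)=d$, and
$$
n\operatorname{var}(\hat{\mathcal I}_f)=4\mu\big[(1-\mu)\alpha_0^2+(1-d^2)\alpha_1^2\big].
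$$
By Cauchy–Schwarz, the minimum is $4d^2\mu(1-\mu)/(1-\mu+\mu d^2)$, which gives the second row.
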